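# Semi-Implicit Variational Inference with Extrapolated Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference (SIVI) encloses an intractable evidence lower bound (ELBO) between two surrogates that become exact as the number $K$ of auxiliary samples grows. Both gaps are shown here to be completely monotone in $K$. As a consequence, the surrogates can be extrapolated with signed weights and still remain bounds. With explicit weights that do not depend on the model, $K$ samples give a lower bound at least as tight as the original one with about $K^2/24$ samples. This holds for every hierarchy whose original bound is finite, with no moment or smoothness condition, and an analogous statement holds for the upper bound. The quadratic gain is optimal among all surrogates that access the mixing distribution through a fixed number of samples. It requires exponentially large variance, and we determine the worst-case trade-off up to constants. In particular, under a mild moment condition, the accuracy of order $K\log K$ samples is available with asymptotically no added variance.

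## 1. Introduction

Variational inference (VI) fits a distribution to a posterior by maximizing the ELBO. A richer variational family allows a better fit, but often has a density that cannot be evaluated. SIVI (Yin & Zhou, 2018) handles this by mixing an explicit conditional distribution over an implicit one and replacing the marginal density with a Monte Carlo average. Its central result (Propositions 2 and 3 there) is that two surrogates $\underline{\mathcal L}_K$ and $\bar{\mathcal L}_K$, built from $K$ auxiliary samples, converge to the ELBO $\mathcal L$, the second monotonically from above. Molchanov et al. (2019) proved that the first converges monotonically from below, and Sobolev & Vetrov (2019) extended the construction to learned proposals.

These bounds converge slowly. Their gaps are of order $1/K$ at best, and $\underline{\mathcal L}_K$ never exceeds $\underline{\mathcal L}_0$ by more than $\log(K+1)$. A jackknife over sample sizes reduces the bias under moment conditions (Nowozin, 2018), but gives up the guarantee of being a bound. Sobolev & Vetrov (2019) set it aside for that reason.

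We show that extrapolation can keep the guarantee. There are three contributions: 1) both gaps are Laplace transforms of positive measures, so any polynomial that is nonnegative on $[0,1]$, once normalized, yields valid bounds; 2) a Chebyshev choice of this polynomial gives $K$-sample surrogates satisfying

$$
\underline{\mathcal L}_{\lfloor (K-2)^2/24\rfloor-1}\;\le\;\underline{\mathcal L}^\star_K\;\le\;\mathcal L\;\le\;\bar{\mathcal L}^\star_K\;\le\;\mathbb E\,\bar{\mathcal L}_R ,
$$

where $R$ is an explicit random sample size of order $K^2$; and 3) neither this gain nor its cost in variance can be improved beyond constants in the sample size. The comparison holds for each hierarchy separately, so any known rate $K^{-\alpha}$ with $\alpha\le1$, on either side, becomes $K^{-2\alpha}$.

## 2. Semi-Implicit Hierarchy and Its Two Gaps

### 2.1. Surrogate ELBOs

Let $\psi\sim q_\phi(\psi)$ and $z\sim q(z\mid\psi)$, with marginal density $h(z)=\mathbb E_\psi\, q(z\mid\psi)$. Write $\ell_\infty=\log\{p(x,z)/h(z)\}$. We assume throughout that $\ell_\infty$ is integrable, so the ELBO $\mathcal L=\mathbb E\,\ell_\infty$ is finite.

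Draw $\psi^{(0)},\psi^{(1)},\ldots$ independently from $q_\phi$, and draw $z\sim q(z\mid\psi^{(0)})$. The surrogates of Yin & Zhou (2018) are $\underline{\mathcal L}_k=\mathbb E\,\underline\ell_k$ for $k\ge0$ and $\bar{\mathcal L}_k=\mathbb E\,\bar\ell_k$ for $k\ge1$, where

$$
\underline\ell_k=\log\frac{p(x,z)}{\frac1{k+1}\sum_{i=0}^kq(z\mid\psi^{(i)})},\qquad
\bar\ell_k=\log\frac{p(x,z)}{\frac1k\sum_{i=1}^kq(z\mid\psi^{(i)})}. \tag{1}
$$

The quantity $I=\mathcal L-\underline{\mathcal L}_0$ is the mutual information between $\psi$ and $z$. Statements about the lower bounds assume $I<\infty$. Nothing is lost, because $\underline\ell_k\le\underline\ell_0+\log(k+1)$ makes every $\underline{\mathcal L}_k$ equal to $-\infty$ otherwise.

Put $W_i=q(z\mid\psi^{(i)})/h(z)$, and let $\bar W_n$ be the average of $n$ of these weights. Let $\mathbb E_\otimes$ denote expectation when $z\sim h$ is independent of all the $\psi^{(i)}$. Under this law the weights are *iid* with mean one given $z$. The sampling law in (1) has density $W_0$ with respect to it, so by symmetry

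$$
\mathcal L-\underline{\mathcal L}_k=\mathbb E_\otimes[\bar W_{k+1}\log\bar W_{k+1}],\qquad
\bar{\mathcal L}_k-\mathcal L=\mathbb E_\otimes[-\log\bar W_k]. \tag{2}
$$

### 2.2. Complete Monotonicity

A single function governs both gaps. For $t\ge0$ and $u>0$, define

$$
\Phi_z(t)=-\log\mathbb E_\otimes[e^{-tW_0}\mid z],\qquad \theta_z(u)=\frac{u}{\Phi_z^{-1}(u)},
$$

with $\Phi_z^{-1}(u)=\infty$ when $u\ge\sup_t\Phi_z(t)$. The function $\Phi_z$ is strictly increasing and concave, with $\Phi_z(0)=0$ and $\Phi_z'(0+)=1$. Hence $\theta_z$ is continuous and nonincreasing, takes values in $[0,1]$, and has $\theta_z(0+)=1$. Set

$$
f(u)=\mathbb E_{z\sim h}\frac{1-\theta_z(u)}{u},\qquad G(u)=\mathbb E_{z\sim h}[-\log\theta_z(u)].
$$

**Theorem 1** (Complete monotonicity). *For every $k\ge0$,*

$$
\mathcal L-\underline{\mathcal L}_k=\int_0^\infty e^{-(k+1)u}f(u)\,du. \tag{3}
$$

*If $\bar{\mathcal L}_k$ is finite for some $k$, then $G$ is finite, continuous and nondecreasing with $G(0+)=0$, and for every $k\ge1$,*

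$$
\bar{\mathcal L}_k-\mathcal L=\int_0^\infty e^{-ku}\,dG(u). \tag{4}
$$

Validity, monotonicity and asymptotic exactness of the two bounds follow at once. In addition, the finite differences of each gap alternate in sign at every order. The finiteness condition cannot be dropped: if $W_0=0$ has positive probability under the product law, every $\bar{\mathcal L}_k$ is infinite.

We also need to know that $f$ cannot grow quickly. All proofs are given in Appendix A.

**Lemma 1.** *If $0<v\le u$, then $f(u)\le4e^{2u}f(v)$.*

If $I>0$, strict Jensen's inequality gives $f(1)>0$, so $f$ is bounded away from zero on $(0,1]$. Since $G(u)\ge uf(u)$, both gaps are then at least $c/k$ for some $c>0$. Thus the original surrogates never beat the rate $1/k$ on a nondegenerate hierarchy.

## 3. Extrapolation for SIVI

### 3.1. Weights That Preserve the Bounds

**Proposition 1.** *Let $P(y)=\sum_{k=0}^Kc_ky^k$ satisfy $P(1)=1$. In statements about upper bounds, suppose also that $c_0=0$ and that $\bar{\mathcal L}_k<\infty$ whenever $c_k\ne0$.*

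*(i) If $P\ge0$ on $[0,1]$, then $\sum_kc_k\underline{\mathcal L}_k\le\mathcal L\le\sum_kc_k\bar{\mathcal L}_k$.*

*(ii) If $\mathcal L\le\sum_kc_k\bar{\mathcal L}_k$ for all hierarchies, then $P\ge0$ on $[0,1]$. If also $\sum_kc_k\bar{\mathcal L}_k\le\bar{\mathcal L}_N$ for all hierarchies, then $N\le K$.*

The first-order jackknife has $P(y)=y^{K-1}(Ky-K+1)$, which is negative near zero, so it fails as an upper bound. By contrast, $P(y)=y^b(3y^b-1)^2/4$ gives, for every integer $b\ge1$,

$$
\tfrac14\underline{\mathcal L}_{b}-\tfrac32\underline{\mathcal L}_{2b}+\tfrac94\underline{\mathcal L}_{3b}\le\mathcal L .
$$

When the original gap is asymptotic to $c/k$, this combination of $3b$ samples is asymptotically as tight as $\underline{\mathcal L}_{4b}$. Higher degrees give an unbounded gain, with no assumption on the form of the gap.

### 3.2. Lower and Upper Bounds of ELBO

Let $U_{m-1}$ be the Chebyshev polynomial defined by $U_{m-1}(\cos\vartheta)=\sin(m\vartheta)/\sin\vartheta$. Our weights come from the algebraic form of Jackson's kernel:

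$$
P_m(y)=y^2\left(\frac{U_{m-1}(\sqrt y)}{m}\right)^4=\sum_{j=2}^{2m}c_jy^j,\qquad P_m(1)=1. \tag{5}
$$

Choose an order $m\ge3$, a block length $b\ge1$ and an offset $a\ge1$, all integers, and let $K=a+2mb$. Define

$$
\underline\ell^\star_K=\sum_{j=2}^{2m}c_j\,\underline\ell_{a+jb},\qquad
\bar\ell^\star_K=\sum_{j=2}^{2m}c_j\,\bar\ell_{a+jb},
$$

and let $\underline{\mathcal L}^\star_K$ and $\bar{\mathcal L}^\star_K$ be their expectations. Both are computed from running sums of the same $K+1$ density values that SIVI uses; see Algorithm 1.

**Theorem 2** (Main result). *Let $N=\lfloor m^2b/6\rfloor-1$. Let $R=a+b(R_1+R_2)$, where $R_1,R_2$ are independent geometric variables on $\{1,2,\ldots\}$ with mean $\mu=(m^2+2)/3$. For every hierarchy with $I<\infty$,*

$$
\max\{\underline{\mathcal L}_N,\ \mathbb E\,\underline{\mathcal L}_R\}\le\underline{\mathcal L}^\star_K\le\mathcal L. \tag{6}
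$$

*For every hierarchy with $\bar{\mathcal L}_{a+2b}<\infty$,*

$$
\mathcal L\le\bar{\mathcal L}^\star_K\le\mathbb E\,\bar{\mathcal L}_R. \tag{7}
$$

For $K\ge7$, we call $b=1$, $m=\lfloor(K-1)/2\rfloor$ the *full-order* choice. It gives $N\ge\lfloor(K-2)^2/24\rfloor-1$; the constant is not optimized. By Proposition 1(ii), no linear extrapolation can replace $R$ in (7) by a fixed sample size above $K$. The randomness does not affect the following rates.

**Corollary 1.** *Let $\omega$ be concave and nondecreasing on $[0,1]$. If either gap in (2) is at most $\omega(1/k)$ for all $k\ge a+2b$, then the corresponding extrapolated gap is at most $\omega(3/(m^2b))$. At full order it is at most $\omega(12/(K-2)^2)$.*

The weights do not depend on $\phi$, so (6) holds simultaneously over the variational family. Any maximizer $\hat\phi$ of $\underline{\mathcal L}^\star_K$ therefore satisfies $\mathcal L(\hat\phi)\ge\sup_\phi\underline{\mathcal L}_N(\phi)$. Reparameterization gradients are unbiased whenever those of the individual terms are.

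The proofs of Theorems 1 and 2 use only (2) and the fact that the weights are conditionally *iid* with mean one. They therefore also improve the bounds of Sobolev & Vetrov (2019) for every proposal $\tau(\psi\mid z)$ that dominates $q(\psi\mid z)$, with $W=q(\psi\mid z)/\tau(\psi\mid z)$. Likewise, (4) and (7), with signs reversed, apply to the importance weighted bound of Burda et al. (2016).

### 3.3. Variance of the Extrapolated Estimator

Signed weights amplify noise, and longer blocks damp it.

**Proposition 2.** *The weights in (5) satisfy $\sum_j|c_j|\le34^m$. If $M_\alpha=\mathbb E_\otimes|W_0-1|^{1+\alpha}$ is finite for some $\alpha\in(0,1]$, then*

$$
\|\underline\ell^\star_K-\ell_\infty\|_{L^2}\le C_\alpha\,34^m\sqrt{M_\alpha}\;b^{-\alpha/2}, \tag{8}
$$

*where $C_\alpha$ depends only on $\alpha$. In particular, the choice $m=\lfloor\frac\alpha8\log K\rfloor$, $b=\lfloor\frac{K-1}{2m}\rfloor$ gives, as $K\to\infty$,*

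$$
N\sim\frac{\alpha}{96}K\log K,\qquad \|\underline\ell^\star_K-\ell_\infty\|_{L^2}=O(K^{-\alpha/20}).
$$

At logarithmic order, the estimator thus converges in mean square to the one that uses the exact marginal density, while (6) still holds at each finite $K$.

### 3.4. Optimality

An implicit mixing distribution is available only through its samples. Accordingly, a *$K$-sample surrogate* is any $S=\mathbb E\hat S$, where $\hat S$ is an integrable function of $\psi^{(0)},\ldots,\psi^{(K)}$ and of independent noise with a fixed law. It may use full knowledge of $p(x,z)$ and $q(z\mid\psi)$. It need not be a bound or a linear extrapolation.

For $N\ge3$, let $\mathcal F_N$ be the following family of hierarchies, indexed by $w\in[0,1]$. Take $z\in\{0,1\}$, $p(x,z)=1/2$ and $z\mid\psi\sim\mathrm{Bernoulli}(\psi)$. Let $\psi=1-1/N$ with probability $w$, and $\psi=1/N$ otherwise.

**Theorem 3** (Optimality). *There is an absolute constant $C$ such that the following holds for all $K\ge1$. If a $K$-sample surrogate satisfies $\underline{\mathcal L}_N\le S\le\bar{\mathcal L}_N$ throughout $\mathcal F_N$, then $N\le CK^2$. If also $\mathbb E\hat S^2\le V^2$ throughout $\mathcal F_N$, where $V\ge2$, then*

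$$
N\le CK\min\{K,\ \log(KV)\}. \tag{9}
$$

*Conversely, for all $K\ge C$ and $V\ge2$, some choice of $(a,b,m)$ makes $\underline\ell^\star_K$ meet both requirements with $N\ge C^{-1}K\min\{K,\log(KV)\}$.*

Hence $K^2$ is the largest order that Theorem 2 could have, and reaching it forces a standard deviation exponential in $K$. With variance at most polynomial in $K$, the largest possible order is $K\log K$.

## 4. Related Work

The surrogates (1) correspond to the InfoNCE and leave-one-out bounds on mutual information (Poole et al., 2019). Rates of order $1/K$ for such objectives are known under moment or boundedness conditions (Domke & Sheldon, 2018; Whiteley, 2026). Plummer (2025) studies convergence of the SIVI objective and its maximizers under stability and moment assumptions. Song & Ermon (2020) raise the $\log K$ ceiling by pooling negative pairs across outer samples, whereas our bounds use one outer sample and $K+1$ density values. The limits of McAllester & Stratos (2020) concern high-confidence bounds, while ours are bounds in expectation.

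Mattei & Frellsen (2022) explain sample monotonicity through the convex order. The closest result to Theorem 1 that we know is due to Lamkin & Tkocz (2020). They use Laplace transforms and Hölder's inequality to show that $\mathbb E\,F(\bar W_n)$ is log-convex in $n$ when $F$ is completely monotone. Our extrapolation needs positivity at all orders, which we obtain by inverting $\Phi_z$. The integral representation of the logarithm used for (3) is classical; see Merhav & Sason (2020).

Polynomial approximation as a tool for bias reduction comes from discrete entropy estimation. Paninski (2003) observed that bias of order $n^{-2}$ is possible at the price of very large variance. The passage from $n$ to $n\log n$ effective samples is central to Jiao et al. (2015) and Wu & Yang (2016), and Jiao & Han (2020) analyze the jackknife by approximation theory. Theorem 3 adapts the polynomial method of this literature. The new feature of Theorem 2 is a one-sided guarantee, together with a comparison that holds for each mixture, discrete or not.

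Other methods avoid the finite-$K$ surrogate by using MCMC gradients (Titsias & Ruiz, 2019), kernel objectives (Yu et al., 2026) or learned scores (Wang et al., 2026). Randomized multilevel estimators remove nested Monte Carlo bias under moment conditions, using an unbounded random number of samples (Goda et al., 2022). Our results concern a fixed sample budget, and we do not claim a lower total Monte Carlo cost than these methods.

## 5. Examples

The examples below are analytic and use the full-order weights.

### 5.1. Weights with Finite Variance

Let $\chi^2=\mathbb E_\otimes(W_0-1)^2$. From (2) and $\log s\le s-1$, the lower gap is at most $\chi^2/k$. If also $W_0\ge\gamma>0$ almost surely under the product law, then $s-1-\log s\le(s-1)^2/s$ bounds the upper gap by $\chi^2/(\gamma k)$. Under the respective conditions, Corollary 1 gives

$$
0\le\mathcal L-\underline{\mathcal L}^\star_K\le\frac{12\chi^2}{(K-2)^2},\qquad
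0\le\bar{\mathcal L}^\star_K-\mathcal L\le\frac{12\chi^2}{\gamma(K-2)^2}.
$$

### 5.2. Gaussian Conditional Layer

Let $q(z\mid\psi)=\mathcal N(\psi,\sigma^2\mathbf I_d)$ with $\psi$ sub-Gaussian, as when a Lipschitz network transforms Gaussian noise. By (2), the lower gap is the expected KL divergence of the Gaussian-smoothed empirical measure of $k+1$ samples from the smoothed population law. Block et al. (2022) prove that this is $O((\log k)^{d+1}/k)$. Corollary 1 with $\omega(y)=Cy\log^{d+1}(e^{d+1}/y)$ gives

$$
\mathcal L-\underline{\mathcal L}^\star_K=O\big((\log K)^{d+1}/K^2\big).
$$

### 5.3. High Dimensions

Let $\psi\sim\mathcal N(0,s^2\mathbf I_d)$ and $z\mid\psi\sim\mathcal N(\psi,\mathbf I_d)$ with $s>0$ fixed, so that $I=\frac d2\log(1+s^2)$. The original lower bound needs $K+1\ge e^{I-1}$ to come within one nat of the ELBO.

Under the sampling law, $Y=\log W_0-I$ is a sum of $d$ centered *iid* terms with $\mathbb EY^4=O(d^2)$. Put $t=d^{3/4}$ and suppose $N+1\ge e^{I+2t}$. Jensen's inequality over the auxiliary samples gives

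$$
\mathcal L-\underline{\mathcal L}_N\le\mathbb E\log(1+e^{Y-2t})\le e^{-t}+\mathbb E(Y-t)_+\le e^{-t}+\frac{\mathbb EY^4}{t^3}=O(d^{-1/4}).
$$

By Theorem 2, the gap of $\underline{\mathcal L}^\star_K$ therefore vanishes with $K=e^{I/2+o(d)}$. The exponent in the number of auxiliary samples is halved.

## 6. Conclusions

The two gaps of SIVI are completely monotone, which makes it possible to extrapolate both surrogates without losing either bound. The resulting $K$-sample bounds match the original ones at sample sizes of order $K^2$, and no fixed-budget surrogate has a better universal guarantee. Full order is mainly of theoretical interest because its variance is unavoidably exponential in the worst case. Low and logarithmic orders are the candidates for training, and their empirical evaluation remains to be done.

# Supplementary Material

**Algorithm 1.** One step of extrapolated SIVI

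**Input:** integers $a,b,m$ with $K=a+2mb$; weights $c_j$ from (5); current parameter $\phi$.

1. Draw $\psi^{(0)},\ldots,\psi^{(K)}\sim q_\phi$ and $z\sim q(z\mid\psi^{(0)})$ by reparameterization.
2. Form the running averages $\tilde h_k=\frac1{k+1}\sum_{i=0}^kq(z\mid\psi^{(i)})$.
3. Set $\underline\ell^\star_K=\log p(x,z)-\sum_{j=2}^{2m}c_j\log\tilde h_{a+jb}$.
4. Move $\phi$ along $\nabla_\phi\underline\ell^\star_K$.

## A. Proofs

*Proof of Theorem 1.* Fix $z$, work under the product law conditionally on $z$, and drop the subscript. Independence gives $\mathbb Ee^{-nt\bar W_n}=e^{-n\Phi(t)}$. Differentiating,

$$
\mathbb E[\bar W_ne^{-nt\bar W_n}]=\Phi'(t)e^{-n\Phi(t)}.
$$

For the lower gap, use Frullani's integral

$$
s\log s=\int_0^\infty s\,(e^{-nt}-e^{-nts})\frac{dt}t,\qquad s\ge0.
$$

For each $s$, the integrand has constant sign. By convexity and $I<\infty$, we have $\mathbb E|\bar W_n\log\bar W_n|<\infty$ for almost every $z$. Fubini's theorem and the substitution $u=\Phi(t)$ therefore give

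$$
\begin{aligned}
\mathbb E[\bar W_n\log\bar W_n]
&=\lim_{\varepsilon\downarrow0}\left[\int_\varepsilon^\infty e^{-nt}\frac{dt}t-\int_\varepsilon^\infty\Phi'(t)e^{-n\Phi(t)}\frac{dt}t\right]\\
&=\lim_{\varepsilon\downarrow0}\left[\int_\varepsilon^\infty e^{-nu}\frac{1-\theta(u)}u\,du-\int_{\Phi(\varepsilon)}^\varepsilon e^{-nu}\frac{\theta(u)}u\,du\right].
\end{aligned}
$$

The last integral lies between $0$ and $\log(\varepsilon/\Phi(\varepsilon))$, which tends to zero. Taking $n=k+1$ and averaging over $z$ by Tonelli's theorem proves (3).

For the upper gap, let $\xi$ be an independent standard exponential variable. For every $t>0$,

$$
\mathbb P\left(\frac{\xi}{k\bar W_k}>t\right)=e^{-k\Phi(t)}=\mathbb P\big(\Phi^{-1}(\xi/k)>t\big).
$$

Hence $\xi/\bar W_k$ and $\xi/\theta(\xi/k)$ have the same law on $(0,\infty]$. Their logarithms have integrable negative parts. Take expectations of the logarithms, cancel the finite term $\mathbb E\log\xi$, and average over $z$. This gives

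$$
\bar{\mathcal L}_k-\mathcal L=\int_0^\infty ke^{-ku}G(u)\,du
$$

as an identity in $[0,\infty]$. The function $G$ is nondecreasing, so it is finite everywhere if this integral is finite for one $k$. Dominated convergence then gives continuity and $G(0+)=0$. Writing $G(u)=\int_0^udG$ and applying Tonelli's theorem proves (4). □

*Proof of Lemma 1.* By averaging, it suffices to treat $f(u)=(1-\theta(u))/u$ for a fixed $z$. Put $Y=W_0-1\ge-1$ and

$$
g(t)=t-\Phi(t)=\log\mathbb Ee^{-tY}.
$$

This function is nonnegative and nondecreasing. Since $\mathbb EY=0$, Taylor's formula gives

$$
A(t):=\frac{e^{g(t)}-1}{t^2}=\int_0^1(1-r)\,\mathbb E[Y^2e^{-rtY}]\,dr.
$$

For $0<s\le t$, the bound $Y\ge-1$ implies $A(t)\le e^tA(s)$. The map $y\mapsto y/(e^y-1)$, with value $1$ at zero, is decreasing. Therefore

$$
g(t)/t^2\le e^t\,g(s)/s^2. \tag{10}
$$

Note also that $g(t)/t^2=\theta(u)f(u)$ when $u=\Phi(t)$. There are three cases.

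If $\theta(u)\ge1/2$, then $t=\Phi^{-1}(u)\le2u$. Applying (10) with $s=\Phi^{-1}(v)$ gives $f(u)\le2e^{2u}f(v)$.

If $\theta(v)\le1/2$, then $f(u)\le1/v\le2f(v)$.

Otherwise, continuity gives $u'\in(v,u)$ with $\theta(u')=1/2$. By the first case, $f(u)\le1/u'=2f(u')\le4e^{2u'}f(v)\le4e^{2u}f(v)$. □

*Proof of Proposition 1.* By Theorem 1 and $P(1)=1$,

$$
\begin{aligned}
\mathcal L-\sum_kc_k\underline{\mathcal L}_k&=\int_0^\infty P(e^{-u})e^{-u}f(u)\,du,\\
\sum_kc_k\bar{\mathcal L}_k-\mathcal L&=\int_0^\infty P(e^{-u})\,dG(u).
\end{aligned} \tag{11}
$$

This proves (i).

For (ii), fix $y,\varepsilon\in(0,1)$. Let $\psi$ be uniform on a circle of length one, and let $p(x,z)=1$ on that circle. Let $q(z\mid\psi)$ equal $\varepsilon$ when $z-\psi$ lies in a fixed arc of length $y$, and $(1-\varepsilon y)/(1-y)$ otherwise. Then $h=1$. Under the product law, $\bar W_k=\varepsilon$ with probability $y^k$, and $\bar W_k\in[1/k,1/(1-y)]$ otherwise. Hence

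$$
\bar{\mathcal L}_k-\mathcal L=y^k\log(1/\varepsilon)+O(1)\qquad\text{as }\varepsilon\downarrow0.
$$

The first hypothesis in (ii) thus forces $P(y)\ge0$, and the second forces $P(y)\le y^N$. A nonzero polynomial with $0\le P(y)\le y^N$ on $(0,1)$ has degree at least $N$. □

*Proof of Theorem 2.* **Step 1: a bound on the kernel.** We show that

$$
0\le P_m(y)\le\left(\frac{y}{\mu-(\mu-1)y}\right)^2=\mathbb E\,y^{R_1+R_2},\qquad y\in[0,1]. \tag{12}
$$

Write $y=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$. The claim is immediate if $\sin(m\vartheta)=0$. Otherwise it follows from

$$
\frac{m^2\sin^2\vartheta}{\sin^2(m\vartheta)}\ge1+\frac{m^2-1}3\sin^2\vartheta,
$$

which is equivalent to

$$
m^2\csc^2(m\vartheta)-\csc^2\vartheta\ge\frac{m^2-1}3. \tag{13}
$$

For $0<s<\pi$, the Laurent series $\csc^2s=s^{-2}+\frac13+\sum_{i\ge1}\beta_is^{2i}$ has positive coefficients. Substituting it proves (13) when $m\vartheta<\pi$. When $\vartheta\ge\pi/m$, we have $\sin\vartheta\ge2/m$, so the left side of (13) is at least $3m^2/4$.

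**Step 2: comparison with $R$ samples.** The extrapolated bounds correspond to $P(y)=y^aP_m(y^b)$. By (12), $0\le P(y)\le\mathbb E\,y^R$. Inserting this in (11), and using Tonelli's theorem and Theorem 1, proves (7) and $\mathbb E\underline{\mathcal L}_R\le\underline{\mathcal L}^\star_K\le\mathcal L$.

**Step 3: comparison with $N$ samples.** Let $\nu=\mu b/2$, so that $\nu\ge N+1\ge1$, and let $\rho(s)=(1+2s)^{-2}$. By (12),

$$
P_m(e^{-bu})\le\big(1+\mu(e^{bu}-1)\big)^{-2}\le\rho(\nu u).
$$

Since $a\ge1$, (11) gives

$$
\mathcal L-\underline{\mathcal L}^\star_K\le\int_0^\infty\rho(\nu u)e^{-2u}f(u)\,du.
$$

Let $\kappa=\inf_{0<v\le2/\nu}f(v)$. Lemma 1 gives $e^{-2u}f(u)\le4\kappa$ for $u\ge2/\nu$. Also $\rho(s)\le e^{-s}$ on $[0,2]$, because $2\log(1+2s)-s$ is concave and nonnegative at both endpoints. Together with (3), these facts give

$$
\begin{aligned}
\underline{\mathcal L}^\star_K-\underline{\mathcal L}_N
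&\ge\int_0^{2/\nu}\big(e^{-\nu u}-\rho(\nu u)\big)f(u)\,du-\int_{2/\nu}^\infty\rho(\nu u)e^{-2u}f(u)\,du\\
&\ge\frac\kappa\nu\left[\int_0^2\big(e^{-s}-\rho(s)\big)ds-4\int_2^\infty\rho(s)\,ds\right]\\
&=\frac\kappa\nu\left[1-e^{-2}-\frac25-\frac25\right]\ge0.\qquad\square
\end{aligned}
$$

*Proof of Corollary 1.* For $j\ge2$, we have $\mathbb P(R_1+R_2=j)=(j-1)\mu^{-2}(1-1/\mu)^{j-2}$. Summing a geometric series gives $\mathbb E[1/(R_1+R_2-1)]=1/\mu$. Hence

$$
\mathbb E[1/R]\le\frac1{\mu b}\le\frac3{m^2b}.
$$

Since $R\ge a+2b$, Theorem 2 and Jensen's inequality bound the extrapolated gap by $\mathbb E\,\omega(1/R)\le\omega(3/(m^2b))$. At full order, $m\ge(K-2)/2$. □

*Proof of Proposition 2.* The recurrence $U_{k+1}(s)=2sU_k(s)-U_{k-1}(s)$, with $U_0=1$ and $U_1=2s$, shows that the absolute coefficients of $U_k$ sum to at most $(1+\sqrt2)^k$. This sum is submultiplicative and $(1+\sqrt2)^4<34$, which proves the first claim.

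The ratio $s\log^2s/|s-1|^{1+\alpha}$ is bounded on $(0,\infty)\setminus\{1\}$, say by $B_\alpha$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_iY_i|^r\le2\sum_i\mathbb E|Y_i|^r$ for independent centered $Y_i$ and $1\le r\le2$. Apply it conditionally on $z$, after the change of measure used in (2):

$$
\mathbb E(\underline\ell_k-\ell_\infty)^2=\mathbb E_\otimes[\bar W_{k+1}\log^2\bar W_{k+1}]\le2B_\alpha M_\alpha(k+1)^{-\alpha}.
$$

Since $\sum_jc_j=1$ and every index $a+jb$ exceeds $b$, the triangle inequality in $L^2$ gives (8).

For the stated choice of $m$ and $b$, we have $34^m\le K^{0.441\alpha}$, $b\sim K/(2m)$ and $N\sim mK/12$. The remaining claims follow. □

The proof of Theorem 3 uses an approximation bound for $\eta(t)=-t\log t$. We rely on Markov's inequality (see DeVore & Lorentz, 1993): a real polynomial $Q$ of degree at most $D$ satisfies $\max|Q'|\le(2D^2/L)\max|Q|$ on any interval of length $L$.

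**Lemma 2.** *Let $0<\lambda\le1/2$ and $D\ge1$. Suppose a real polynomial $P$ of degree at most $D$ satisfies*

$$
|P(t)-\eta(t)|\le\delta:=\frac4N+\frac{\lambda}{36D^2}\qquad\text{whenever }1/N\le t\le\lambda.
$$

*Then $N\le144D^2/\lambda$.*

*Proof.* Suppose $N>144D^2/\lambda$, so that $\delta<\lambda/(18D^2)$. Define

$$
Q(t)=P(2t)-2P(t)+2t\log2.
$$

Then $Q'(0)=2\log2$. Since $\eta(2t)-2\eta(t)=-2t\log2$, we have $|Q|\le3\delta$ on $[1/N,\lambda/2]$.

Let $M=\max_{[0,\lambda/2]}|Q|$. Markov's inequality gives $|Q'|\le4D^2M/\lambda$ on this interval. Hence

$$
M\le3\delta+\frac{4D^2M}{\lambda N}\le3\delta+\frac M{36},
$$

so $M\le4\delta$. It follows that $2\log2=Q'(0)\le16D^2\delta/\lambda<8/9$, a contradiction. □

*Proof of Theorem 3.* **Step 1: the width of the $N$-sample interval.** Write $q_i=q(z\mid\psi^{(i)})$ and $\Sigma=\sum_{i=1}^Nq_i$. On $\mathcal F_N$ we have $\Sigma\ge1\ge q_0$. Thus

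$$
\bar{\mathcal L}_N-\underline{\mathcal L}_N\le\mathbb E\frac{q_0}{\Sigma}
\le2\sum_{z\in\{0,1\}}\mathbb E_{\psi^{(0:N)}}\frac{q_0^2}{q_0+\Sigma}\le\frac4{N+1},
$$

where the last step uses $q_0\le1$ and exchangeability.

Put $t=h(1)=1/N+(1-2/N)w$. Then $\mathcal L=\eta(t)+\eta(1-t)-\log2$. Both $S$ and $\mathcal L$ lie in $[\underline{\mathcal L}_N,\bar{\mathcal L}_N]$, so

$$
|S(w)+\log2-\eta(1-t)-\eta(t)|\le4/N. \tag{14}
$$

Let $n=K+1$. Conditioning on the $n$ mixing samples shows that $S(w)$ is a polynomial of degree at most $n$ in $w$, and hence in $t$. Moreover, the series

$$
\eta(1-t)=t-\sum_{j\ge2}\frac{t^j}{j(j-1)},
$$

truncated at degree $D$, has error at most $2^{-D}$ on $[0,1/2]$.

**Step 2: no variance constraint.** Take $\lambda=1/2$ and $D=8n\ge16$, for which $2^{-D}\le\lambda/(36D^2)$. Replace $\eta(1-t)$ in (14) by its truncation. Lemma 2 gives $N\le288D^2\le CK^2$.

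**Step 3: a second-moment constraint.** Let $r=\lceil\log(nV)\rceil$. If $r>n/4$, then (9) follows from Step 2. Otherwise set $w_0=r/n\le1/4$, and let $X_i$ indicate the event $\psi^{(i)}=1-1/N$. A change of measure gives

$$
S(w)=\mathbb E_{w_0}\left[\hat S\prod_{i=0}^{K}\left(1+\frac{(w-w_0)(X_i-w_0)}{w_0(1-w_0)}\right)\right].
$$

This is an identity between polynomials, so it holds for complex $w$. On the circle $|w-w_0|=2w_0$, the Cauchy–Schwarz inequality gives

$$
|S(w)|\le V\left(1+\frac{4w_0}{1-w_0}\right)^{n/2}\le Ve^{3r}\le\frac{e^{4r}}n.
$$

By Cauchy's estimates, the Taylor polynomial of $S$ of degree $D$ about $w_0$ has error at most $e^{4r}2^{-D}/n$ on $[0,2w_0]$.

Take $\lambda=2w_0$ and $D=30r$. If $1/N\le t\le\lambda$, then $0\le w\le t\le2w_0$. Replacing both $S$ and $\eta(1-t)$ in (14) by their truncations therefore adds an error of at most

$$
\frac{2e^{4r}2^{-30r}}n\le\frac1{16200\,rn}=\frac\lambda{36D^2}.
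$$

Lemma 2 gives $N\le64800\,nr$. Together with Step 2, this proves (9).

**Step 4: attainment.** For $K$ above an absolute constant, choose

$$
m=\left\lfloor\tfrac1{16}\min\{K,\log(KV)\}\right\rfloor,\qquad b=\left\lfloor\frac{K-1}{2m}\right\rfloor,\qquad a=K-2mb.
$$

Then $m\ge3$, $a\ge1$ and $b\ge K/(5m)$. Theorem 2 gives $\underline{\mathcal L}_N\le\underline{\mathcal L}^\star_K\le\mathcal L\le\bar{\mathcal L}_N$ with $N\ge mK/30-2$, which has the required order.

It remains to bound the second moment on $\mathcal F_N$. Since $q(z\mid\psi)\le1$,

$$
M_1=\sum_z\frac{\mathbb E_\psi\, q(z\mid\psi)^2}{h(z)}-1\le1.
$$

Also $\mathbb E\ell_\infty^2=\sum_zh(z)\log^2(2h(z))\le1$, because $s\log^2s\le1$ on $[0,2]$. Now use (8) with $\alpha=1$, together with $34^m\sqrt m\le e^{4m}\le(KV)^{1/4}$:

$$
\|\underline\ell^\star_K\|_{L^2}\le1+C_1\sqrt5\,(V/K)^{1/4}\le V.
$$

The last inequality holds for every $V\ge2$ once $K$ exceeds an absolute constant. □
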